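\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\risk}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ow}{\overline w}
\newcommand{\hw}{\widehat w}
\newcommand{\hH}{\widehat H}
\newcommand{\os}{\overline\sigma}
\allowdisplaybreaks

\title{EMA without a Second Copy of the Model:\\
The Memory Cost of Averaging in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential moving average (EMA) of SGD iterates is normally stored as a
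second copy of the model. We ask how much of this memory is needed, and answer
the question for linear regression with covariance $H$, learning rate
$\delta\le1/\|H\|_2$, batch size $B$ and EMA window $\tau$. We show that
(i) on every mean-square stable run, $8B\tau/\varepsilon$ extra numbers suffice
to come within a factor $1+\varepsilon$ of the steady-state excess risk of EMA,
whatever the model dimension and without knowledge of $H$;
(ii) $m$ extra numbers are worth an EMA of window $m/(\delta\tr H)$, and no
data-independent linear scheme improves on this by more than a constant factor;
and (iii) in the worst case, $\Omega(\tau\delta\tr H)$ bits are necessary even
for nonlinear schemes that know the distribution. We also give matching
instance-dependent bounds at a finite horizon. The method is a sketch of the
gap between the EMA and the current iterate. It works because this gap, measured
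in the Euclidean norm, is controlled by the excess risk of the EMA.
\end{abstract}

\section{Introduction}

Averaging removes much of the noise of constant-stepsize SGD without changing
the training run \citep{polyak}. Its most common form is the exponential moving
average (EMA). \citet{ligu} analyzed EMA in high-dimensional linear regression
and obtained excess risk bounds that depend on the covariance spectrum but not
on the model dimension $d$. The cost of EMA, however, does depend on $d$. Every
scheme in their class of averaging schemes, apart from the last iterate, keeps
a buffer of $d$ numbers. This buffer becomes a burden for very large models
\citep{morales}, and is sometimes moved off the accelerator \citep{deepseek}.
It is therefore natural to ask:
\begin{center}
\emph{If the benefit of EMA is dimension-free, can its memory be dimension-free too?}
\end{center}
There is an apparent obstacle. Averaging reduces noise in the leading
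eigen-subspaces of the covariance, which are unknown and may be spread over all
coordinates. Averaging a fixed set of $m\ll d$ coordinates then has almost no
effect. Nevertheless the answer is yes. Our contributions are as follows; see
also Table~\ref{tab}.

\begin{itemize}
\item We introduce \emph{sketched EMA}, which stores $m$ numbers. With
$m=4\tau\delta\tr H/\varepsilon$, where $\tau$ is the window of the EMA, its
steady-state excess risk is within a factor $1+\varepsilon$ of that of EMA.
Stability forces $\delta\tr H<2B$, so a constant number of scalars per training
example in the window is always enough. No hypercontractivity or
well-specification is needed.
\item We determine the best risk attainable with $m$ numbers among all
data-independent linear schemes, allowing signed, matrix-valued and
time-varying weights. Sketched EMA attains it up to constant factors, in the
steady state and, under the conditions of Theorem~\ref{thm:match}, at a finite
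horizon. For eigenvalues $i^{-a}$, the optimal variance scales as $m^{-(1-1/a)}$.
\item We prove that $\Omega(\tau\delta\tr H)$ bits are necessary in the worst
case for arbitrary encodings, and that a rounded sketch matches this up to a
logarithmic factor. We also give a variant that reads only $O(B/\varepsilon)$
coordinates of the model per step.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Extra memory and steady-state risk when $\delta\lambda_1\le1$. Here
$M(\tau)=\sum_i\lambda_iv_i/(1+\tau\delta\lambda_i)$, $v_i$ is the stationary
variance of SGD along the $i$-th eigenvector, and $\tau_m=m/(\delta\tr H)$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Scheme & Extra numbers & Steady-state risk\\
\midrule
No averaging & $0$ & $M(0)$\\
EMA with window $\tau$ & $d$ & between $M(\tau)/2$ and $M(\tau)$\\
Sketched EMA with window $\tau$ & $m$ & at most $(1+2\tau/\tau_m)M(\tau)$\\
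Any linear scheme, worst orientation & $m$ & at least $\frac{d-m}{d+1}M(\tau_m)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations.}
We write $\|u\|_A^2=u^\top Au$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$
for the Euclidean, operator and Frobenius norms. The standard basis vectors are
$e_j$. The relation $\asymp$ denotes equality up to constant factors.

\section{Related Work}

\paragraph{Averaged SGD in linear regression.}
Risk bounds for iterate and tail averaging were developed by
\citet{defossez}, \citet{jain} and \citet{zou}, and recently sharpened by
\citet{zhao}. \citet{zhang} computed the steady-state risk of EMA in a noisy
quadratic model, and \citet{ligu} gave the finite-horizon analysis on which we
build. \citet{shen} characterize minimax-optimal scalar averaging weights. All
of these works average full parameter vectors. A decaying stepsize reduces the
variance with no buffer \citep{wu}, but it changes the training run, which we
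keep fixed. We know of no earlier result that attains the risk of EMA with
$o(d)$ extra memory, or that bounds from below the memory needed for averaging.

\paragraph{Sketching in optimization.}
We use the CountSketch of \citet{charikar}, whose variance calculation is the
standard one for feature hashing \citep{weinberger}. The closest algorithms
keep momentum or other optimizer statistics in such a sketch
\citep{spring,rothchild}. The observation that a random projection costs a
factor $\tr H$ in the loss, rather than $d\|H\|_2$, appears in work on gradient
compression and zeroth-order optimization \citep{yue,malladi}. Dropping and
rescaling a difference of two models is used in model merging \citep{yu}, and
randomized rounding of weights was studied by \citet{golovin}. Our contribution
is to identify which vector to sketch, to compare its norm with the risk of
EMA, and to prove the matching lower bounds. The comparison is a
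fluctuation--dissipation relation in the spirit of \citet{yaida}.

\section{Preliminaries}

\subsection{Linear Regression and Sketched EMA}

Let $(x,y)\in\R^d\times\R$ with $d\ge2$, and let $w_*$ minimize
$L(w)=\frac12\E(y-\langle w,x\rangle)^2$. Put $\xi=y-\langle w_*,x\rangle$, and
let $H=\E xx^\top\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We
measure a random output $w$ by twice its excess risk,
$\risk(w)=\E\|w-w_*\|_H^2$. From a fixed $w_0$, SGD with fresh batches of size
$B\ge1$ and its EMA are
\[
w_t=w_{t-1}+\frac\delta B\sum_{l=1}^B\big(y_{t,l}-\langle w_{t-1},x_{t,l}\rangle\big)x_{t,l},
\qquad \ow_0=w_0,\quad \ow_t=\alpha\ow_{t-1}+(1-\alpha)w_t .
\]
Our $\ow_t$ is the $\ow_{t+1}$ of \citet{ligu}. For $\alpha\in[0,1)$, the
\emph{window} is $\tau=\alpha/(1-\alpha)$. We write
\[
\eta_t=w_t-w_*,\qquad r_0=\|\eta_0\|_H^2,\qquad \mu_i=\delta\lambda_i,\qquad
\rho_i=1-\mu_i,\qquad \tau_m=\frac m{\delta\tr H}.
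\]
A subscript $i$ on a vector denotes its coordinate along the $i$-th eigenvector
of $H$. A subscript $j$ refers to the basis in which the model is stored.

Let $\pi(1),\dots,\pi(d)$ be pairwise independent and uniform on
$\{1,\dots,m\}$, and let $s_1,\dots,s_d$ be four-wise independent uniform signs.
The two families are independent of each other and of the data. Define
$S\in\R^{m\times d}$ by $Se_j=s_je_{\pi(j)}$. \emph{Sketched EMA} is
\begin{equation}\label{eq:alg}
z_0=0,\qquad z_t=\alpha\big(z_{t-1}-S(w_t-w_{t-1})\big),\qquad
\hw_t=w_t+S^\top z_t .
\end{equation}
By induction $z_t=S\Delta_t$, where $\Delta_t=\ow_t-w_t$ is the \emph{gap}.
The state $z_t$ can be updated while the SGD step is applied, and $\hw_t$ can be
formed in place and undone after evaluation. When $m$ is a power of two,
standard hash families describe $S$ with $O(\log d)$ bits.

We compare \eqref{eq:alg} with the following class.

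\begin{definition}\label{def}
A \emph{linear scheme with memory $m$} outputs
$w_N+\sum_{t<N}A_t(w_t-w_N)$. The $d\times d$ matrices $A_t$ may be random, are
independent of the data, and have ranges contained in a common subspace of
dimension at most $m$. For an orthogonal matrix $O$, the rotated instance has
data $(Ox,y)$ and initialization $Ow_0$. We define $\OPT_N(m)$ as the infimum,
over such schemes, of the supremum over $O$ of the risk on the rotated instance.
\end{definition}

The class contains every scheme that updates a state in $\R^m$ linearly from
the iterates and outputs a linear function of that state and $w_N$, with
weights summing to the identity. The scheme may be tuned to $N$ and to
everything about the instance except its orientation. Sketched EMA belongs to
the class. All our upper bounds are invariant under rotation, so they also
bound $\OPT_N(m)$.

\subsection{Assumptions}

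Let $\hH_t=B^{-1}\sum_lx_{t,l}x_{t,l}^\top$. The steady-state results need only
stability.

\begin{assumption}[Mean-square stability]\label{as:stable}
The moments $\E\|x\|^4$ and $\E\xi^2\|x\|^2$ are finite. The operator
$\mathcal B(A)=\E(I-\delta\hH_1)A(I-\delta\hH_1)$ on symmetric matrices has
spectral radius less than $1$.
\end{assumption}

The finite-horizon results instead use conditions of the type in
\citet{zou} and \citet{ligu}.

\begin{assumption}[Fourth moment, noise and learning rate]\label{as:fourth}
For all $A\succeq0$ we have $\E[xx^\top Axx^\top]\preceq\psi\tr(HA)H$. Moreover
$\E[\xi\mid x]=0$, $\E[\xi^2\mid x]=\sigma^2$, $\delta\lambda_1\le1$ and
$2\psi\delta\tr H\le B$.
\end{assumption}

Necessarily $\psi\ge1$, and Gaussian features allow $\psi=3$. We set
$\os^2=2(\sigma^2+\psi r_0)$.

\section{Main Results}

\subsection{Upper and Lower Bounds in the Steady State}

Under Assumption~\ref{as:stable}, the limits $v_i=\lim_t\E\eta_{t,i}^2$ exist
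(Lemma~\ref{lem:stable}). Define
\[
M(\tau)=\sum_i\frac{\lambda_iv_i}{1+\tau\mu_i}.
\]

\begin{theorem}[Steady state]\label{thm:steady}
Suppose that Assumption~\ref{as:stable} holds.
\begin{enumerate}
\item[(a)] If $\delta\lambda_1\le1$, then $\risk_\tau:=\lim_N\risk(\ow_N)$ lies
in $[M(\tau)/2,M(\tau)]$, and
\[
\limsup_N\risk(\hw_N)\le\Big(1+\frac{4\tau\delta\tr H}m\Big)\risk_\tau
\le\Big(1+\frac{8B\tau}m\Big)\risk_\tau .
\]
\item[(b)] If $m\le d$ and sketched EMA is run with $\tau=\tau_m$, then
\[
\frac{d-m}{d+1}M(\tau_m)\le\liminf_N\OPT_N(m)\le\limsup_N\risk(\hw_N)\le3M(\tau_m).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:steady}. By part (a), the choice
$m\ge8B\tau/\varepsilon$ uses only the hyperparameters of the run and works for
every distribution covered by the theorem. It saves memory whenever the model
has many more parameters than there are examples in the window. By part (b),
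the best use of $m\le d/2$ numbers is comparable, on every such instance, to a
full EMA with window $\tau_m$.

The lower bound comes from an exact formula. For real weights
$p=(p_0,\dots,p_N)$ summing to one, write $\ow^p=\sum_kp_kw_{N-k}$ and
$\Delta^p=\ow^p-w_N$.

\begin{proposition}[Exact optimum]\label{prop:exact}
Let $1\le m\le d$ and $\gamma=\frac{d(d-m)}{m(d+2)(d-1)}$. If the iterates have
finite second moments, then
\[
\OPT_N(m)=\inf_p\Big\{\risk(\ow^p)+\gamma\tr(H)\,\E\|\Delta^p\|^2
+\gamma(1-2/d)\,\E\|\Delta^p\|_H^2\Big\}.
\]
The value in braces is attained by $w_N+(d/m)\Pi\Delta^p$, where $\Pi$ is a
uniformly random orthogonal projection of rank $m$.
\end{proposition}

Thus a memory constraint is equivalent to a ridge penalty on the gap. The
optimal scheme averages $m$ random directions and multiplies the resulting
correction by $d/m$. This factor is what the naive partial average lacks.

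\subsection{Upper and Lower Bounds at a Finite Horizon}

Let $b_i=\alpha^N+(1-\alpha)\sum_{k=0}^{N-1}\alpha^k\rho_i^{N-k}$, and define
\[
\mathrm{EffectiveBias}=\sum_i\lambda_i\eta_{0,i}^2b_i^2,\qquad
V(\tau)=\sum_i\min\Big\{\frac{\mu_i}{1+\tau\mu_i},N\mu_i^2\Big\},\qquad
U(\tau)=\sum_i\frac{\mu_i}{1+\tau\mu_i}.
\]
Up to the shift of index, the first is the effective bias of \citet{ligu}. The
second is their variance term, since
$V(\tau)\asymp\sum_i\min\{1-\alpha,\delta\lambda_i,N\delta^2\lambda_i^2\}$.
The third is its limit as $N\to\infty$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{as:fourth}, for all $N,m\ge1$ and $\tau\ge0$,
\[
\risk(\hw_N)\le\Big(1+\frac{2(1+\tau)}{\tau_m}\Big)\mathrm{EffectiveBias}
+\frac{\os^2}B\Big[V(\tau)+\frac{2\tau}{\tau_m}U(\tau)\Big].
\]
\end{theorem}

The term $U$ cannot be removed, whichever linear scheme is used.

\begin{theorem}[Matching bounds]\label{thm:match}
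Suppose that Assumption~\ref{as:fourth} holds, $d\ge2m+1$ and
$1\le\tau_m\le N$. Define
\[
\mathrm{Bias}_m=\sum_i\frac{\lambda_i\eta_{0,i}^2\rho_i^{2N}}{1+\tau_m\mu_i},\qquad
\mathrm{Var}_m=\min_{0\le\tau\le\tau_m}\Big\{V(\tau)+\frac\tau{\tau_m}U(\tau)\Big\},
\]
and run sketched EMA with a minimizing $\tau$. Then
\[
\frac12\mathrm{Bias}_m+\frac{\sigma^2}{96B}\mathrm{Var}_m\le\OPT_N(m)\le\risk(\hw_N)
\le25\,\mathrm{Bias}_m+\frac{2\os^2}B\mathrm{Var}_m+20r_0e^{-N/(2\tau_m)} .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:finite}. When $\psi$ and
$r_0/\sigma^2$ are bounded, the two sides match up to constants for every
spectrum, apart from the last term. That term is negligible once $N$ exceeds
$\tau_m$ by a logarithmic factor.

\subsection{Discussion of the Memory--Risk Trade-off}

\paragraph{Power-law spectra.}
Memory enters the usual scaling law as an additional resource.

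\begin{corollary}\label{cor}
Suppose that Assumption~\ref{as:fourth} holds with $\lambda_i=i^{-a}$ and
$\lambda_i\eta_{0,i}^2=i^{-\beta}$, where $a,\beta>1$ and $\sigma>0$. There is
$c=c(a,\beta)>0$ such that, if
$\delta\tr H\le m\le cN\delta/\log(e+N\delta)$ and
$d\ge\max\{2m+1,2(N\delta)^{1/a}\}$, then
\[
\OPT_N(m)\asymp(N\delta)^{-(\beta-1)/a}+\frac{\delta}B\,m^{-(1-1/a)} ,
\]
with constants depending only on $a,\beta,\psi,\sigma$.
\end{corollary}

If the eigenvectors were known, one could average only the top $m$
eigen-coordinates. Over a long run this leaves a variance of order
$(\delta/B)m^{-(a-1)}$. For linear schemes, ignorance of the eigenvectors
therefore divides the exponent by $a$.

\paragraph{Flat tails.}
The best window can be much shorter than $\tau_m$. Take $\lambda_1=1$ and
$\lambda_2=\dots=\lambda_d=1/(d-1)$ with $d>N^2$, and fix $\delta$ and $B$.
For $\tau\le N$ we have $V(\tau)\asymp1/(1+\tau)$ and $U(\tau)\asymp1$. Hence
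$\mathrm{Var}_m\asymp m^{-1/2}$, attained at $\tau\asymp\sqrt m$. The flat
directions add little to the risk of EMA, but their random walk dominates the
gap and leaks through the sketch.

\section{Comparing Sketched EMA with Nonlinear Schemes}

Definition~\ref{def} excludes schemes that adapt to the data. We now allow any
scheme that retains the SGD iterate and a message $Z$. The message may depend
on all the data, on $H$, and even on $w_*$.

\begin{theorem}[Lower bound in bits]\label{thm:bits}
Let $x\sim N(0,\lambda I_k)$, padded with zeros to any dimension $d\ge k$, and
let $\xi\sim N(0,\sigma^2)$ be independent of $x$, with $\sigma>0$. Let $w_0=0$
and draw $w_*\sim N(0,vI_k)$ with $v=\delta\sigma^2/B$. Suppose that
$\mu=\delta\lambda$ satisfies
\[
1/\tau\le\mu\le1/2,\qquad 6k\mu\le B,\qquad N\ge2\tau\log(8k\tau\mu).
\]
Let $Z$ be any discrete random variable with entropy at most $k/4$ bits. Let
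$\widetilde w$ be any function of $w_N$, $Z$ and a seed independent of $w_*$
and the data. Then, with risks averaged over $w_*$,
\[
\risk(\widetilde w)\ge\frac{\tau\mu}{112}\,\risk(\ow_N).
\]
\end{theorem}

Given $K\ge1$ and $\tau\ge226K$, take $\mu=113K/\tau$. Since
$k=\delta\tr H/\mu$, coming within a factor $K$ of EMA requires more than
$\tau\delta\tr H/(452K)$ bits. This is $\Omega(B\tau/K)$ for the largest
permitted $k$. Conversely, the entries of the sketch need only logarithmic
precision.

\begin{proposition}[Finite precision]\label{prop:round}
Suppose that Assumption~\ref{as:fourth} holds, $\tau\mu_1\ge1$ and $\os>0$.
After each update in \eqref{eq:alg}, round the coordinates of $z_t$
independently and without bias to adjacent multiples of $\theta$, where
$\theta^2=\delta\os^2U(\tau)/(mB)$. This increases the bound of
Theorem~\ref{thm:upper} by at most $\frac{1+\tau}{4\tau_m}\frac{\os^2}BU(\tau)$.
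At each time, $z_t$ can be encoded in $O(m\log(2B\tau))$ bits in expectation.
\end{proposition}

The proofs are in Appendix~\ref{app:bits}.

\section{Extension to Sparse Reads}

Sketched EMA still touches every coordinate at every step. This can be avoided
if the diagonal of $H$ is known, as it is for standardized features. Let
$q_j=\delta H_{jj}/\varepsilon$. At step $t\ge1$, first delete each stored
record independently with probability $1-\alpha$. Then, for each $j$, store an
independent $\mathrm{Poisson}(q_j)$ number of records $(j,w_{t,j})$. Output
\[
\widetilde w_N=w_N+(1-\alpha)\sum_{\text{records }(j,r)}q_j^{-1}(r-w_{N,j})e_j .
\]
This is importance sampling of the gap over both time and coordinates.

\begin{theorem}\label{thm:reads}
Suppose that Assumption~\ref{as:stable} holds and $\delta\lambda_1\le1$. In
expectation, this scheme records fewer than $2B/\varepsilon$ coordinates per
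step and holds fewer than $2B(1+\tau)/\varepsilon$ records. It satisfies
$\lim_N\risk(\widetilde w_N)\le(1+4\varepsilon)\risk_\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:reads}.

\section{Overview of Proof Techniques}

\paragraph{The gap is short.}
An unbiased sketch of a vector $\Delta$ adds about $\tr(H)\|\Delta\|^2/m$ to
the risk. It is useless to sketch $\ow_N$ or $\ow_N-w_*$, because their
Euclidean norms can grow with the dimension. The gap behaves differently. In
the steady state,
\begin{equation}\label{eq:fdr}
\lim_N\E\|\ow_N-w_N\|^2\le\delta\tau M(\tau)\le2\delta\tau\,\risk_\tau
\qquad(\delta\lambda_1\le1).
\end{equation}
In directions with $\tau\mu_i\gg1$, the gap has variance about $v_i$, and the
EMA has risk about $v_i/(\delta\tau)$. In directions with $\tau\mu_i\ll1$, the
gap has variance about $\tau\mu_iv_i$, and the EMA has risk about
$\lambda_iv_i$. The ratio is $\delta\tau$ in both cases. The $v_i$ cancel, so
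no assumption on the gradient noise is needed.

\paragraph{A short gap cannot do better.}
Averaging over the rotations that preserve the memory subspace turns any linear
scheme into a scalar scheme composed with a random projection. Up to the factor
$(d-m)/(d+1)$, its risk is then at least
\[
\E\min_\Delta\Big\{\|\eta_N+\Delta\|_H^2+\frac{\tr H}m\|\Delta\|^2\Big\}
=\sum_i\frac{\lambda_i\E\eta_{N,i}^2}{1+\tau_m\mu_i}.
\]
The right side tends to $M(\tau_m)$, the risk scale of EMA with window
$\tau_m$. At a finite horizon this argument misses the flat tail, and we add a
second one. A scheme that reduces the variance in the leading directions must
look far into the past, and doing so lengthens its gap in all the slow
directions.

\section{Conclusion}

In linear regression, the memory needed for EMA is governed by
$\tau\delta\tr H$ and by the spectrum, and does not depend on the model
dimension. Our instance-wise lower bounds cover data-independent linear
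schemes, while the bound for arbitrary schemes is a worst-case statement.
Whether an adaptive scheme can learn the leading directions in small memory and
improve the exponent in Corollary~\ref{cor} remains open. We have run no
experiments and make no claim about neural networks.

\appendix

\section{Additional Notations}

Write $\eta_t=(I-\delta H)\eta_{t-1}+\delta\zeta_t$. Since $\E\xi x=0$, the
$\zeta_t$ are martingale differences. For weights $p$ and $0\le u\le N$, define
\[
g_i(u)=\sum_{k=0}^up_k\rho_i^{u-k},\qquad h_i(u)=\rho_i^u-g_i(u),
\]
and let $\|g_i\|$ and $\|h_i\|$ be the Euclidean norms over $0\le u<N$.
Unrolling the recursion and using orthogonality of the $\zeta_t$ gives
\begin{equation}\label{eq:rep}
\begin{aligned}
\E(\ow^p-w_*)_i^2&=g_i(N)^2\eta_{0,i}^2+\delta^2\sum_{u<N}g_i(u)^2\,\E\zeta_{N-u,i}^2,\\
\E(\Delta^p)_i^2&=h_i(N)^2\eta_{0,i}^2+\delta^2\sum_{u<N}h_i(u)^2\,\E\zeta_{N-u,i}^2 .
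\end{aligned}
\end{equation}
EMA has $p_k=(1-\alpha)\alpha^k$ for $k<N$ and $p_N=\alpha^N$, so that
$g_i(N)=b_i$. Finally, let
\[
J(p)=\risk(\ow^p)+\frac1{\delta\tau_m}\E\|\Delta^p\|^2 .
\]
We will use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
g^2+h^2/s\ge(g+h)^2/(1+s)\qquad(s>0).
\end{equation}
Directions with $\lambda_i=0$ contribute neither to the risk nor to the gap,
and are omitted from all sums.

\section{Proof of Main Results}\label{app:main}

The lemmas stated in this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:exact}}

On the instance rotated by $O$, the iterates are $Ow_t$. The risk of a scheme
is therefore
\[
\E\Big\|\eta_N+\sum_{t<N}O^\top A_tO(w_t-w_N)\Big\|_H^2 .
\]
We bound the supremum over $O$ from below by the average over a Haar-distributed
$O$. After conditioning, we may assume that the $A_t$ are deterministic.

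Let $P$ be an orthogonal projection of rank $m$ with $PA_t=A_t$ for all $t$.
Let $W$ be independent of $O$ and uniform on the group of orthogonal matrices
that commute with $P$. Then $WO$ is also Haar distributed. In a basis adapted
to $P$, the matrix $A_t$ has a zero bottom block row, and $W$ has two
independent Haar diagonal blocks. Hence $\E W^\top A_tW=(\tr A_t/m)P$.
Replace $O$ by $WO$ and apply Jensen's inequality in $W$. The average risk is
at least
\[
\E\|\eta_N+(d/m)\Pi\Delta^p\|_H^2,\qquad \Pi=O^\top PO,\qquad
p_{N-t}=\tr A_t/d\quad(t<N),
\]
where $p_0$ makes the weights sum to one. Conversely, the scheme
$A_t=p_{N-t}(d/m)\Pi$ has exactly this risk on every rotated instance.

It remains to evaluate this risk. For a unit vector $u$, we have
$\Pi u=\chi u+\sqrt{\chi(1-\chi)}\,u'$. Here
$\chi\sim\mathrm{Beta}(m/2,(d-m)/2)$, with $\chi=1$ if $m=d$, and $u'$ is an
independent uniform unit vector orthogonal to $u$. Using $\E\chi=m/d$ and
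$\E\chi^2=m(m+2)/(d(d+2))$, the vector $(d/m)\Pi u$ has mean $u$ and covariance
\[
\frac{2(d-m)}{m(d+2)}uu^\top+\gamma(I-uu^\top)=\gamma\big(I+(1-2/d)uu^\top\big).
\]
Taking the trace against $H$ proves the formula. \qed

\medskip
Since $(d-m)/(d+1)\le m\gamma\le1$ and $\tr H/m=1/(\delta\tau_m)$, the
proposition implies
\begin{equation}\label{eq:optJ}
\OPT_N(m)\ge\frac{d-m}{d+1}\inf_pJ(p).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:steady}}\label{app:steady}

\begin{lemma}\label{lem:sketch}
We have $\risk(\hw_N)\le\risk(\ow_N)+\frac2{\delta\tau_m}\E\|\Delta_N\|^2$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{as:stable}, $0<\mu_i<2$ for all $i$, $\delta\tr H<2B$,
and $\E\eta_t\eta_t^\top$ converges.
\end{lemma}

\begin{lemma}\label{lem:filter}
Let $\mu\in(0,2)$, and let $(X_t)_{t\in\mathbb Z}$ satisfy
$\E X_sX_t=(1-\mu)^{|s-t|}$. Put $Y_t=(1-\alpha)\sum_{k\ge0}\alpha^kX_{t-k}$
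and $\omega=\alpha/(1+\alpha)<1/2$. Then
\[
\E X_tY_t=\frac1{1+\tau\mu},\qquad \E Y_t^2=\frac{1-\omega\mu}{1+\tau\mu},\qquad
\E(Y_t-X_t)^2=\frac{2\omega\tau\mu}{1+\tau\mu}.
\]
\end{lemma}

For $k\le l$ we have
$\E\eta_{N-k,i}\eta_{N-l,i}=\rho_i^{l-k}\E\eta_{N-l,i}^2\to v_i\rho_i^{l-k}$,
and these moments are uniformly bounded. Dominated convergence and
Lemma~\ref{lem:filter} give
\[
\lim_N\risk(\ow_N)=\sum_i\frac{\lambda_iv_i(1-\omega\mu_i)}{1+\tau\mu_i}\le M(\tau),
\qquad \lim_N\E\|\Delta_N\|^2=2\omega\delta\tau M(\tau)\le\delta\tau M(\tau).
\]
If $\mu_1\le1$, the first limit is at least $M(\tau)/2$. This proves
\eqref{eq:fdr}. By Lemma~\ref{lem:sketch},
\[
\limsup_N\risk(\hw_N)\le\risk_\tau+2(\tau/\tau_m)M(\tau).
\]
Together with $\delta\tr H<2B$, this yields (a) and the upper bound in (b).

For the lower bound, apply \eqref{eq:cs} in each eigen-direction:
\[
J(p)=\sum_i\lambda_i\E\Big[(\eta_N+\Delta^p)_i^2+\frac{(\Delta^p)_i^2}{\tau_m\mu_i}\Big]
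\ge\sum_i\frac{\lambda_i\E\eta_{N,i}^2}{1+\tau_m\mu_i}.
\]
The right side does not depend on $p$ and tends to $M(\tau_m)$. Now use
\eqref{eq:optJ}. \qed

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:match} and Corollary~\ref{cor}}
\label{app:finite}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:fourth},
$\sigma^2\lambda_i/B\le\E\zeta_{t,i}^2\le\os^2\lambda_i/B$ for all $t$ and $i$.
\end{lemma}

\begin{lemma}\label{lem:bias}
Let $\mu_i\le1$. Then $(b_i-\rho_i^N)^2\le(1+\tau)\mu_ib_i^2$. Moreover, for
any $T\ge\max\{1,\tau\}$, we have $b_i^2\le4\rho_i^{2N}$ if $\mu_i\le1/(4T)$,
and $b_i^2\le4e^{-N/(2T)}$ otherwise.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\mu_1\le1$ and $0<\tau_m\le N$. For all real weights $p$,
\[
K(p):=\sum_i\Big(\mu_i^2\|g_i\|^2+\frac{\mu_i}{\tau_m}\|h_i\|^2\Big)\ge\frac{\mathrm{Var}_m}{48}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
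Apply Lemma~\ref{lem:filter} to
$X_t=(1-\rho_i^2)^{1/2}\sum_{u\ge0}\rho_i^u\epsilon_{t-u}$, where the
$\epsilon_t$ are independent standard Gaussians. For $u<N$, the coefficients of
$\epsilon_{t-u}$ in $Y_t$ and $X_t-Y_t$ are $(1-\rho_i^2)^{1/2}$ times the EMA
values of $g_i(u)$ and $h_i(u)$. Since $1-\rho_i^2\ge\mu_i$,
\[
\mu_i\|g_i\|^2\le\frac1{1+\tau\mu_i},\qquad
\mu_i\|h_i\|^2\le\frac{\tau\mu_i}{1+\tau\mu_i}.
\]
Also $\|g_i\|^2\le N$, because $0\le g_i(u)\le1$. Substituting these bounds and
Lemmas~\ref{lem:noise} and~\ref{lem:bias} into \eqref{eq:rep} gives
\begin{align}
\risk(\ow_N)&\le\mathrm{EffectiveBias}+\os^2V(\tau)/B,\label{eq:ema}\\
\E\|\Delta_N\|^2&\le\delta(1+\tau)\,\mathrm{EffectiveBias}+\delta\tau\os^2U(\tau)/B.\label{eq:gap}
\end{align}
Lemma~\ref{lem:sketch} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
For the upper bound, note that $1+2(1+\tau)/\tau_m\le5$. Apply
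Lemma~\ref{lem:bias} with $T=\tau_m$. When $\mu_i\le1/(4\tau_m)$ we have
$4\le5/(1+\tau_m\mu_i)$, so
\[
\mathrm{EffectiveBias}\le5\,\mathrm{Bias}_m+4r_0e^{-N/(2\tau_m)}.
\]
The claim now follows from Theorem~\ref{thm:upper}.

For the lower bound, \eqref{eq:rep} and Lemma~\ref{lem:noise} give
\[
J(p)\ge\sum_i\lambda_i\eta_{0,i}^2\Big(g_i(N)^2+\frac{h_i(N)^2}{\tau_m\mu_i}\Big)
+\frac{\sigma^2}BK(p).
\]
By \eqref{eq:cs}, the sum is at least $\mathrm{Bias}_m$. Conclude with
Lemma~\ref{lem:lower} and \eqref{eq:optJ}, in which $(d-m)/(d+1)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $1\le\tr H=O(1)$, $r_0=O(1)$ and $\delta\le1$. For small $c$ we have
$N\ge N\delta\ge2m$ and $1\le\tau_m\le N$, and
$e^{-N/(2\tau_m)}\le(N\delta)^{-1/(2c)}\le(N\delta)^{-(\beta-1)/a}$.

For the variance,
$\mathrm{Var}_m\le2U(\tau_m)\le2\delta\sum_i\min\{i^{-a},\tr H/m\}
=O(\delta m^{1/a-1})$. Since $V$ is nonincreasing,
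$\mathrm{Var}_m\ge V(\tau_m)$. Each $i\le m^{1/a}$ has $N\mu_i\ge1$ and
contributes at least $\delta/(2m)$ to $V(\tau_m)$. Thus
$\mathrm{Var}_m\asymp\delta m^{1/a-1}$.

For the bias,
$\mathrm{Bias}_m\le\sum_ii^{-\beta}e^{-2N\delta i^{-a}}=O((N\delta)^{-(\beta-1)/a})$.
The indices with $(N\delta)^{1/a}\le i\le2(N\delta)^{1/a}$ satisfy
$\mu_i\le1/N$, so $\rho_i^{2N}\ge1/16$ and $\tau_m\mu_i\le1$. They give a lower
bound of the same order. Apply Theorem~\ref{thm:match}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:bits} and Proposition~\ref{prop:round}}
\label{app:bits}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We may work in $\R^k$. Assumption~\ref{as:fourth} holds with $\psi=3$, and
$\tau\ge2$. Averaging over $w_*$ gives $\E r_0=k\lambda v\le\sigma^2/6$, so
$\E\os^2\le3\sigma^2$. We also have $V(\tau)\le k/\tau$. By \eqref{eq:ema} and
Lemma~\ref{lem:bias} with $T=\tau$,
\begin{equation}\label{eq:emabits}
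\risk(\ow_N)\le k\lambda v\Big(4e^{-N/(2\tau)}+\frac3{\tau\mu}\Big)\le\frac{4k\lambda v}{\tau\mu}.
\end{equation}

Let $\Phi_t=(I-\delta\hH_N)\cdots(I-\delta\hH_{t+1})$, with $\Phi_N=I$. Let
$\mathcal X$ consist of all the features and the seed. Given $\mathcal X$, we
have $w_N=(I-\Phi_0)w_*+\nu$, where $\nu$ is a centered Gaussian independent of
$w_*$. Since $2\delta\hH_t\succeq I-(I-\delta\hH_t)^2$, its covariance satisfies
\[
\Gamma=v\sum_{t=1}^N\Phi_t\,\delta\hH_t\,\Phi_t^\top
\succeq\frac v2\sum_{t=1}^N\big(\Phi_t\Phi_t^\top-\Phi_{t-1}\Phi_{t-1}^\top\big)
=\frac v2(I-\Phi_0\Phi_0^\top).
\]
Gaussian moments give
$\E(I-\delta\hH_t)^2=[1-2\mu+\mu^2(1+(k+1)/B)]I\preceq(1-\mu)I$. Hence
$\E\|\Phi_0\|_F^2\le ke^{-N/\tau}\le1/8$. By Markov's inequality, the event
$\mathcal E=\{\|\Phi_0\|_2\le1/2\}$ has probability at least $1/2$.

On $\mathcal E$ we have $\Gamma\succeq(3v/8)I$. The posterior of $w_*$ given
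$(w_N,\mathcal X)$ is then Gaussian with precision
\[
v^{-1}I+(I-\Phi_0)^\top\Gamma^{-1}(I-\Phi_0)\preceq(7/v)I .
\]
Under the law conditioned on $\mathcal E$, the entropy of $Z$ is at most
$(k/4)/\Pr(\mathcal E)\le k/2$ bits. Under this law, the differential entropy
of $w_*$ given $(w_N,\mathcal X,Z)$ is therefore at least
$\frac k2\log_2(2\pi ev/7)-\frac k2$. The Gaussian maximizes entropy for a given
second moment, so the same quantity is at most $\frac k2\log_2(2\pi eD/k)$,
where $D=\E[\|\widetilde w-w_*\|^2\mid\mathcal E]$. Thus $D\ge kv/14$, and
$\risk(\widetilde w)\ge\lambda D/2\ge k\lambda v/28$. Compare with
\eqref{eq:emabits}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Now $z_t=S\Delta_t+\sum_{s\le t}\alpha^{t-s}f_s$, where $f_s$ is the rounding
error at step $s$. Given $S$, all the data and the earlier errors, $f_s$ is
centered with covariance at most $(\theta^2/4)I$. We have
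$\E\tr(SHS^\top)=\tr H$ and $\sum_{u\ge0}\alpha^{2u}\le1+\tau$. So the added
risk is at most $(1+\tau)\theta^2\tr H/4$, which is the stated amount.

Similarly, $\E\|z_t\|^2\le\E\|\Delta_t\|^2+m(1+\tau)\theta^2/4$. Use
\eqref{eq:gap} at time $t$, together with
$\mathrm{EffectiveBias}\le r_0\le\os^2/2$ and $U(\tau)\ge1/(2\tau)$. This gives
$\E\|z_t/\theta\|^2\le m(1+\tau)(2+B\tau)$. The integers have a prefix code in
which $n$ takes $O(\log(2+n^2))$ bits. Jensen's inequality and $\tau\ge1$
complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reads}}\label{app:reads}

At time $N$, the numbers of surviving records of coordinate $j$ from step
$N-u$, for $0\le u<N$, are independent $\mathrm{Poisson}(q_j\alpha^u)$
variables. Since $\sum_jq_j=\delta\tr H/\varepsilon<2B/\varepsilon$, the two
counting claims follow.

Given the trajectory, $\widetilde w_N$ has independent coordinates and mean
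$\ow_N-\alpha^N(w_0-w_N)$. The risk of this mean tends to $\risk_\tau$. The
conditional variance adds
\[
\sum_j\frac{H_{jj}}{q_j}(1-\alpha)^2\sum_{u<N}\alpha^u\E(w_{N-u,j}-w_{N,j})^2
=\frac{\varepsilon(1-\alpha)^2}\delta\sum_{u<N}\alpha^u\E\|w_{N-u}-w_N\|^2 .
\]
For each $u$, $\E\|w_{N-u}-w_N\|^2\to2\sum_iv_i(1-\rho_i^u)$. By dominated
convergence, the added risk tends to
\[
\frac{2\varepsilon(1-\alpha)}\delta\sum_i\frac{v_i\tau\mu_i}{1+\tau\mu_i}
=2\varepsilon\alpha M(\tau)\le4\varepsilon\risk_\tau . \tag*{\qed}
\]

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Condition on the data, and put $\Delta=\Delta_N$ and
$f=\hw_N-\ow_N=(S^\top S-I)\Delta$. In the storage basis,
$f_j=s_j\sum_{l\ne j}1\{\pi(l)=\pi(j)\}s_l\Delta_l$. By the independence
assumptions, $\E f_j=0$, $\E f_j^2=\sum_{l\ne j}\Delta_l^2/m$, and
$\E f_jf_l=\Delta_j\Delta_l/m$ for $j\ne l$. Hence
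$\E ff^\top\preceq(\|\Delta\|^2I+\Delta\Delta^\top)/m$, and
$\E\|f\|_H^2\le2\tr(H)\|\Delta\|^2/m$. The cross term with $\ow_N-w_*$ vanishes
because $f$ is centered.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
By Jensen's inequality, $(I-\delta H)^{2t}\preceq\mathcal B^t(I)\to0$. Hence
$0<\mu_i<2$ and $\E\eta_t\to0$. Expanding the SGD step expresses
$\E\eta_t\eta_t^\top$ as $\mathcal B(\E\eta_{t-1}\eta_{t-1}^\top)$, plus a fixed
linear function of $\E\eta_{t-1}$, plus a constant matrix. It therefore
converges.

The last step is a mini-batch form of a necessary condition of
\citet{defossez}. The operator $\mathcal B$ is self-adjoint for the trace inner
product, so
\[
d>\tr\mathcal B(I)=d-2\delta\tr H+\delta^2\E\|\hH_1\|_F^2 .
\]
Since $\E\|\hH_1\|_F^2\ge\E\|x\|^4/B\ge(\tr H)^2/B$, we obtain
$\delta\tr H<2B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
A geometric sum gives
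$Q:=\E X_tY_t=(1-\alpha)/(1-\alpha(1-\mu))=1/(1+\tau\mu)$. Let $G=\E Y_t^2$.
Squaring $\alpha Y_{t-1}=Y_t-(1-\alpha)X_t$ gives
$\alpha^2G=G-2(1-\alpha)Q+(1-\alpha)^2$. Hence
$(1+\alpha)G=2Q-(1-\alpha)=Q(1+\alpha-\alpha\mu)$, which is the second formula.
Finally, $\E(Y_t-X_t)^2=1-2Q+G=Q\mu(\tau-\omega)$. Since
$\omega=\tau/(1+2\tau)$, we have $\tau-\omega=2\omega\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Given $\eta_{t-1}=\eta$, the covariance of $\zeta_t$ is
$B^{-1}[\sigma^2H+\operatorname{Cov}(\langle\eta,x\rangle x)]$. It lies between
$\sigma^2H/B$ and $(\sigma^2+\psi\|\eta\|_H^2)H/B$. It therefore suffices to
show that $n_t:=\sigma^2+\psi\E\|\eta_t\|_H^2$ is at most $2n_0=\os^2$. Since
$\mu_i^2\sum_u\rho_i^{2u}\le\mu_i$, unrolling the recursion gives
\[
\E\|\eta_t\|_H^2\le r_0+\frac{\delta\tr H}B\max_{s<t}n_s .
\]
Hence $n_t\le n_0+\frac12\max_{s<t}n_s$, and the claim follows by induction.
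\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Drop the index $i$. Let $\Lambda$ be geometric, with
$\Pr(\Lambda\ge k)=\alpha^k$, and put $b^{(n)}=\E\rho^{\max\{n-\Lambda,0\}}$.
Then $b=b^{(N)}\ge\rho^N$, $b\ge\rho b^{(N-1)}$, and
$b=\alpha b^{(N-1)}+(1-\alpha)\rho^N$. Therefore
\[
(1-\alpha)(b-\rho^N)=\alpha(b^{(N-1)}-b)\le\alpha\mu b^{(N-1)}\le\mu b .
\]
Multiplying by $0\le b-\rho^N\le b$ proves the first claim.

If $\mu\le1/(4T)$, then $\rho-\alpha=1/(1+\tau)-\mu\ge1/(4T)$. Summation by
parts gives
\[
b-\rho^N=\mu\sum_{k=1}^N\alpha^k\rho^{N-k}\le\frac{\mu\alpha}{\rho-\alpha}\rho^N\le\rho^N .
\]
Finally, $b$ is nonincreasing in $\mu\in[0,1]$. For $\mu>1/(4T)$ this gives
$b\le2(1-1/(4T))^N\le2e^{-N/(4T)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put
\[
s(u)=1-\sum_{k\le u}p_k,\qquad \ell=\sum_{u<N}s(u)^2,\qquad
\tau=\min\{4\ell,\tau_m\},\qquad F=\sum_{i:N\mu_i\le1}\mu_i .
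\]
Summing $g_i(u)=\rho_ig_i(u-1)+p_u$, with $g_i(-1)=0$, gives
\begin{equation}\label{eq:volterra}
g_i(u)+\mu_i\sum_{k<u}g_i(k)=1-s(u),\qquad h_i(u)+\mu_i\sum_{k<u}h_i(k)=s(u).
\end{equation}
On sequences of length $n$, the linear map on the left is the identity plus
$\mu_i$ times a sum of $n-1$ shifts. Its norm is at most $1+(n-1)\mu_i$.

\emph{Step 1: slow directions.} If $N\mu_i\le1$, the second identity in
\eqref{eq:volterra} gives $\|h_i\|^2\ge\ell/4$. Hence
\begin{equation}\label{eq:s1}
K(p)\ge\frac{\ell F}{4\tau_m}\ge\frac{\tau F}{16\tau_m}.
\end{equation}

\emph{Step 2: the case $4\ell>\tau_m$.} Here $\tau=\tau_m$. By \eqref{eq:cs},
the $i$-th term of $K(p)$ is at least
\[
\frac{\mu_i^2\sum_{u<N}\rho_i^{2u}}{1+\tau\mu_i}
\ge\frac{\mu_i(1-e^{-2N\mu_i})}{2(1+\tau\mu_i)}
\ge\frac25\cdot\frac{\mu_i\min\{1,N\mu_i\}}{1+\tau\mu_i}.
\]
When $N\mu_i\le1$, we have $1+\tau\mu_i\le2$. Thus $K(p)\ge V(\tau)/5$.

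\emph{Step 3: the case $4\ell\le\tau_m$.} Here $\tau=4\ell\le N$. Let $n\ge1$ be
an integer with $\tau\le n\le N$. The first $n$ entries of $1-s$ have norm at
least $\sqrt n-\sqrt\ell\ge\sqrt n/2$. The first identity in
\eqref{eq:volterra} then gives
\[
\mu_i^2\|g_i\|^2\ge\frac{n\mu_i^2}{4(1+(n-1)\mu_i)^2}.
\]
If $N\mu_i\le1$, take $n=N$; the bound is at least $N\mu_i^2/16$. Otherwise put
$y=\max\{\tau,1/\mu_i\}\le N$ and take $n=\lceil y\rceil$. Since $y\mu_i\ge1$,
the bound is at least
\[
\frac{y\mu_i^2}{4(1+y\mu_i)^2}\ge\frac1{16y}\ge\frac{\mu_i}{16(1+\tau\mu_i)}.
\]
Thus $K(p)\ge V(\tau)/16$.

\emph{Step 4: conclusion.} In both cases $V(\tau)\le16K(p)$. When $N\mu_i>1$,
the $i$-th terms of $U$ and $V$ agree, so $U(\tau)\le V(\tau)+F$. Using
$\tau\le\tau_m$ and \eqref{eq:s1},
\[
\mathrm{Var}_m\le V(\tau)+\frac\tau{\tau_m}U(\tau)
\le2V(\tau)+\frac{\tau F}{\tau_m}\le48K(p). \qedhere
\]
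\end{proof}

\end{document}
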